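# Distributed Dictionary Learning Costs as Much as Centralizing the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms for Dictionary Learning (DL) are meant to avoid the cost of moving all data to a fusion center. We show that, in the worst case and at inverse-polynomial accuracy, this cost cannot be avoided. On every connected network, computing a stationary point of the elastic-net DL problem that is no worse than a given initial point takes as many bits as sending the raw data to the best-placed agent, up to polylogarithmic factors. With one atom, the same holds for computing *any* nontrivial stationary point. The bound is unconditional and covers all randomized protocols, with unlimited local computation and any number of rounds. It applies already when the signal dimension is polylogarithmic in the number of samples.

## I. Introduction

Dictionary learning seeks a set of atoms in which given signals have sparse representations. For data $S\in\mathbb R^{M\times N}$, dictionary $D\in\mathbb R^{M\times K}$ and codes $X\in\mathbb R^{K\times N}$, the elastic-net formulation is

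$$
\min_{D\in\mathcal D,\;X}\ \Phi(D,X)\triangleq\tfrac12\|S-DX\|_F^2+\lambda\|X\|_{1,1}+\mu\|X\|_F^2, \tag{P1}
$$

where $\lambda,\mu>0$ and $\mathcal D$ is the set of matrices whose columns have norm at most $\alpha$.

Daneshmand, Scutari and Facchinei [1] considered (P1) when the columns of $S$ are spread over a network, and gave a gradient-tracking method whose limit points are stationary. A sublinear rate was proved in [2]. Linear rates for gradient tracking, with problem-dependent constants, are known under a Kurdyka–Łojasiewicz assumption [3]. An iteration of the method in [1] sends $O(MK)$ numbers per link, however large $N$ is. This leaves open the question behind the whole approach: *is the total communication needed to reach stationarity smaller than the data?*

For convex Lipschitz problems the answer is yes, since the number of bits is polynomial in the dimension and in $\log(1/\varepsilon)$ [4]. It is also yes for (P1) with $\lambda=0$, where the agents only need $SS^T$. For sparse DL, the existing lower bounds do not decide the question. Those in [5] restrict the algorithm to first-order operations. The nonconvex bound in [6] concerns global minimization of arbitrary functions. The closest results are the unconditional bounds for local search [7] and for potential games [8]. They use freely chosen objective tables and fall polynomially short of the input size. A nearly linear bound is known for Nash equilibria of general games [9], which have no potential function.

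The contribution of this paper is a negative answer, tight on every network. If each agent holds $n$ samples, the number of bits needed is

$$
Mn\cdot\min_v\sum_i\operatorname{dist}(i,v)
$$

up to polylogarithmic factors. This is the cost of collecting all samples at the best fusion center $v$.

Sec. II fixes the model. Sec. III builds the hard data sets and states the main theorem. The proofs are in Sec. IV, and Sec. V concludes.

## II. Problem Description

There are $I\ge2$ agents. Agent $i$ owns a block $S_i\in\mathbb R^{M\times n}$ of $S$, so that $N=nI$. The substitution $D=\alpha D'$, $X=(\lambda/\alpha^2)X'$, $S=(\lambda/\alpha)S'$ reduces (P1) to the case $\alpha=\lambda=1$, with $\mu$ replaced by $\mu/\alpha^2$. We work in these units and treat $\mu>0$ as a constant. All samples have norm at most $2$. We write $|\cdot|$ for the Euclidean norm and $a_+=\max(a,0)$.

Let $X(D)$ be the unique minimizer of $\Phi(D,\cdot)$. Each agent can compute its own block of $X(D)$. The *gain* of a dictionary is

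$$
V(D)\triangleq\tfrac12\|S\|_F^2-\Phi(D,X(D))\ge0 .
$$

It is continuously differentiable, with $\nabla V(D)=(S-DX(D))X(D)^T$. We call $D\in\mathcal D$ *$\varepsilon$-stationary* if $\nabla V(D)$ is within distance $\varepsilon$ of the normal cone of $\mathcal D$ at $D$. For $\varepsilon=0$, this says that $(D,X(D))$ is a stationary solution of (P1).

The useless dictionary $D=0$ is always stationary, so some further requirement is needed. Given a public initial dictionary $D^0$, an *$\varepsilon$-solution* is an $\varepsilon$-stationary $D$ with $V(D)\ge V(D^0)-\varepsilon$. For $K=1$ we will only need the requirement $V(D)\ge\varepsilon$.

**Network and protocols.** The agents form a fixed connected undirected graph $\mathcal G$, which is a special case of the networks in [1]. Put

$$
W(\mathcal G)\triangleq\min_v\sum_{i=1}^I\operatorname{dist}(i,v).
$$

Agents share random coins and have unlimited computing power. Who sends how many bits on a link in a given round is determined by the coins and the earlier traffic on that link, so silence carries no information. One designated agent outputs $D$. The *cost* of a protocol is the worst-case total number of bits sent over all links.

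## III. Design of the Hard Data Sets

We first construct data for two parties. Let $R\ge C$ be powers of two, with $Q=RC$ sufficiently large. In this section, "poly" means $Q^{O(1)}$ and "polylog" means $(\log Q)^{O(1)}$.

**Step 1: A hidden path.** A path of length $Q$ whose nodes can be sampled is searched in about $\sqrt Q$ steps [10]. We prevent sampling by splitting each node into shares.

Let $p=3\log_2Q$, $m=p\log_2Q$ and $T=Q/4$. An input $Z$ consists of $p$ tables of $Q$ words each. A *key* $k\in\{0,1\}^m$ lists one address in each table. Its *record* is the bitwise XOR of the $p$ addressed words. A record has four fields: *check* ($2m$ bits), *time* ($\log_2Q$ bits), *pred* and *succ* ($m$ bits each).

Call $Z$ *proper* if the keys with zero check field can be listed as $k_0=0^m,\ k_1=1^m,\ k_2,\dots,k_T$, and

$$
\operatorname{record}(k_\tau)=(0,\ \tau,\ k_{\tau-1},\ k_{\tau+1}),\qquad 0\le\tau\le T, \tag{1}
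$$

where $k_{-1}\triangleq k_1$ and $k_{T+1}\triangleq k_{T-1}$. For each bit of $Z$, each party holds a string of length $\bar b$, and the bit is the inner product of the two strings modulo $2$.

**Lemma 1.** *For a suitable $\bar b=O(\log Q)$, every protocol that finds $k_T$ with probability at least $1/2$ on all proper inputs costs $\Omega(Q)$ bits.*

**Step 2: A landscape that is stationary only at the end of the path.** A *circuit* with input $w$ is a layered list of gates

$$
z_j=\sum_r\sigma_r(\ell_r),\qquad j=1,\dots,q,
$$

where each gate has its own set of indices $r$. Each $\ell_r$ is an affine function of $w$ and of gates in earlier layers. Each $\sigma_r$ is bounded, continuous and piecewise linear, with finitely many breakpoints. The circuit is *separated* if, for every input and every gate, all but at most one of its $\sigma_r$ vanish on $[\ell_r-\frac14,\ell_r+\frac14]$.

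An *$\eta$-gradient* at $w$ is obtained as follows. Choose each $s_r$ in the convex hull of the slopes of $\sigma_r$ on $[\ell_r-\eta,\ell_r+\eta]$, and apply the chain rule $\partial z_j=\sum_rs_r\,\partial\ell_r$.

Our input is $w=(t,y)$, with a time $t\in\mathbb R$ and two *registers* $y=(y^0,y^1)\in\mathbb R^m\times\mathbb R^m$. A proper $Z$ defines a curve $y(t)$ on $[-0.2,T+0.2]$. Register $j$ equals $k_\tau$ whenever $\tau\equiv j\pmod 2$ and $|t-\tau|\le0.8$, and it moves linearly in between. For $|t|\le0.2$, the curve stays at the public point $y_0=(k_0,k_1)$.

Write $\operatorname{clip}(a)=\min(1,a_+)$ and $\operatorname{hat}(a)=(1-|a|)_+$. Each register $j\in\{0,1\}$ has a *decoder*, built as follows.

1. The gates $\operatorname{clip}(3y^j_i-1)$ round the register.
2. View each table as an $R\times C$ array. Its row address $a$ and column address $a'$ are linear in the rounded bits. Form the gates $\chi_c=\operatorname{hat}(a'-c)$ for $0\le c<C$. Their sum is always at most $1$.
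3. A party's input consists of polylog many Boolean $R\times C$ matrices $A$. For each of them, form the *lookup gate*
$$
\sum_{r=0}^{R-1}\operatorname{hat}\Big(4(a-r)+\sum_cA_{rc}\chi_c-1\Big).
$$
It equals $A_{aa'}$ at integer addresses. The arguments of distinct terms always differ by at least $3$, so the gate is separated.
4. Gates $\operatorname{clip}(x+x'-1)$ multiply the two parties' bits. For each bit of the record, one zigzag gate with values in $[0,1]$ takes the parity of $p\bar b$ products. Let $\hat\tau$ be the time field, read as a number.
5. With $\psi=\operatorname{clip}(\frac12+\frac52(t-\hat\tau))$, put $v_i=\operatorname{clip}(\mathrm{pred}_i-\psi)+\operatorname{clip}(\mathrm{succ}_i+\psi-1)$. For a Boolean record, $v=(1-\psi)\,\mathrm{pred}+\psi\,\mathrm{succ}$.

On $[-1,T+1]$ we compute $\varphi_j(t)=\operatorname{dist}(t,j+2\mathbb Z)$ as $\operatorname{dist}(\operatorname{dist}(t-j,2R\mathbb Z),2\mathbb Z)$. This takes two gates with $O(R)$ breakpoints. The *tests* of decoder $j$ are the following quantities, each decreased by $20Q\operatorname{clip}(\varphi_j-\frac12)$:

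- (T1) $\min\{1,\operatorname{dist}(y^j_i,\{0,1\})\}-\frac18$, for each $i$;
- (T2) (sum of the check bits) $+\,|(\text{lowest time bit})-j|-\frac12$;
- (T3) $\pm(t-\hat\tau)-0.9$;
- (T4) $\pm(y^{1-j}_i-v_i)-\frac18$, for each $i$.

Denote the tests of both decoders by $\pi_i$. Let $\delta(t)$ be the continuous function that equals $-1$ outside $(-0.2,T+0.2)$, has slope $Q$ on $[-0.2,T]$, and is linear on $[T,T+0.2]$. With $L=100Q^2$, define

$$
\beta=\delta(t)-L\sum_i\operatorname{clip}(\pi_i),\qquad z_q=\min(Q^2,\beta_+),
$$

$$
h(w)=\tfrac12t^2+\tfrac\gamma2|y-y_0|^2-z_q .
$$

The circuit is separated. It has $O(1)$ layers, $C\cdot$polylog gates and $R\cdot$polylog breakpoints. All coefficients, slopes, gate values and breakpoints are poly-bounded. Each lookup gate is known to one party, and all other gates are public.

**Lemma 2.** *There are $\gamma,\eta=1/\mathrm{poly}$ with the following property. If $Z$ is proper and $h$ has an $\eta$-gradient of norm at most $\eta$ at $(t,y)$, then $\|y^0-k_T\|_\infty\le\frac14$.*

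**Step 3: Removing the composition.** The DL objective is a sum over samples, so it cannot compose gates. We therefore turn the gate values into variables and put $u=(w,z)$.

**Lemma 3.** *Without communicating, each party can produce $R\cdot$polylog pairs $(a_j,b_j)$ such that*

$$
E(u)=\tfrac12|u|^2-\tfrac12\sum_j(a_j^Tu+b_j)_+^2
$$

*has the following properties for every $B\ge B_0$, where $B_0=\mathrm{poly}$ is public.*

- *(E1) There are at most $B$ pairs, $|a_j|\le\frac14$, $|b_j|\le B$, and $\sum_j(a_j^Tu)_+^2\le(1-1/B)|u|^2$ for all $u$.*
- *(E2) If $Z$ is proper and $|\nabla E(u)|\le1/B$, then the block $y^0$ of $u$ satisfies $\|y^0-k_T\|_\infty\le\frac14$.*

**Step 4: The samples.** Adding unused coordinates to $u$ preserves (E1) and (E2), so let $u\in\mathbb R^{M-1}$. Take $B$ large in terms of $\mu$, put $\rho=B^{-9}$, and define

$$
\mathbf s_0=(1+\rho^2,\ 0),\qquad \mathbf s_j=(1+\rho^3b_j,\ \rho a_j). \tag{2}
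$$

The sample $\mathbf s_0$ belongs to party 1, and $\mathbf s_j$ belongs to the owner of $(a_j,b_j)$. Let $g=\rho^4/(2+4\mu)$, the gain of the atom $(1,0)$ on $\mathbf s_0$.

**Lemma 4.** *Let $K=1$ and $0<\varepsilon\le\rho^5$. For the data (2), every $\varepsilon$-stationary atom $d$ with $V(d)\ge\varepsilon$ has the form*

$$
d=\pm\big(\sqrt{1-\rho^4|u|^2},\ \rho^2u\big),\qquad|\nabla E(u)|\le1/B .
$$

*Moreover, $g\le\max V\le(1+\rho)g$.*

For general $K$, let

$$
\mathbf v_k=\big(\cos\tfrac{\pi(k-1)}K,\ \sin\tfrac{\pi(k-1)}K,\ 0,\dots,0\big),\qquad D^0=[\mathbf v_1,\dots,\mathbf v_K]. \tag{3}
$$

Party 1 also receives the samples $(1+\vartheta\rho^2)\mathbf v_k$ for $2\le k\le K$, where $\vartheta=\sqrt{1+1/(2\mu)}$.

**Lemma 5.** *Let $K\le B$ and $0<\varepsilon\le\rho^5$. In every $\varepsilon$-solution for the enlarged data, the column with the largest first coordinate in absolute value satisfies the hypotheses of Lemma 4.*

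### A. Communication complexity of (P1)

**Assumption A (on the dimensions).** *For a sufficiently large absolute constant $c$,*

$$
\log^cN\le M\le n,\qquad1\le K\le n/2,\qquad0<\varepsilon\le N^{-c},
$$

*and $N$ is sufficiently large in terms of $\mu$.*

**Theorem 1.** *Let Assumption A hold, and let $\mathcal G$ be any connected graph.*

1. *For every $D^0$, an $\varepsilon$-solution can be computed deterministically at cost $O\big(Mn\,W(\mathcal G)\log(N/\varepsilon)\big)$, by sending rounded data to one agent.*
2. *For $D^0$ as in (3), every protocol that computes an $\varepsilon$-solution with probability at least $2/3$ on all data has cost at least*
$$
Mn\,W(\mathcal G)/\log^cN .
$$
3. *For $K=1$, the same lower bound holds for computing any $\varepsilon$-stationary $D$ with $V(D)\ge\varepsilon$, under the promise $\max V\ge2\varepsilon$.*

At any inverse-polynomial accuracy allowed by Assumption A, the fusion center is therefore optimal up to polylogarithmic factors. Unless the number of rounds is itself huge, the messages must also reveal a comparable amount of information.

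**Corollary 1.** *Let $I=2$, let Assumption A hold, and take $D^0$ as in (3). There is a distribution of the data under which the following holds. If an $r$-round protocol computes an $\varepsilon$-solution with probability at least $2/3$, then its transcript $\Pi$, including the public coins, has mutual information*

$$
\mathsf I(\Pi;S_1\mid S_2)+\mathsf I(\Pi;S_2\mid S_1)\ \ge\ Mn/\log^cN-O(r\log 2r),
$$

*whatever the length of its messages.*

### B. Discussion

**Iterative methods:** Consider two agents running any method that sends $O(MK)$ numbers of $O(\log N)$ bits per iteration. By Theorem 1, it needs $N/(K\operatorname{polylog}N)$ iterations in the worst case. No step-size rule, acceleration, compression or local solver can give a cost polynomial in $M$, $K$, $\log N$ and $\log(1/\varepsilon)$. Spurious stationary points are not the cause: for $K=1$, every nontrivial stationary point of our instances encodes the same key as the global minimizer.

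**Merit function:** The lower bounds also hold, with a larger $c$, for the proximal residual used in [1]. If that residual is at most $\varepsilon'$ at $(D,X)$, strong convexity puts $X$ within $N^{O(1)}\varepsilon'$ of $X(D)$. One projected gradient step then moves $D$ by $N^{O(1)}\varepsilon'$ to an $N^{O(1)}\varepsilon'$-stationary point. Reading $k_T$ from $D$ tolerates errors of size $\rho^2/8$.

**Origin of the techniques:** Step 1 uses the lifting theorem of [11], and its sharing of records is related to XOR compression in proof complexity [12]. Embedding a path with a backward flow around it comes from [13], [14], [8]. Alternating between two copies of local information also appears in [8]. Step 3 adapts the decreasing gate weights of [15] and the backpropagation argument of [16]. Passing from two parties to a network through a metric embedding follows [17]. The new elements are a path that is hard in proportion to its description length, lookups that store nearly $M$ bits per sample, and their realization in (P1) with no unwanted nontrivial stationary atoms.

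## IV. Proofs

### A. Proof of Lemma 1

We first bound the number of words that a decision tree must read. Independently in each table, give $k_2,\dots,k_T$ distinct uniformly random addresses, different from those of $k_0$ and $k_1$. Draw $Z$ uniformly subject to (1).

Any proper subset of the words of a path key is uniformly distributed, independently of all words outside that key. A key off the path uses either an unconstrained word or a nonempty proper subset of the words of some path key. Its record is therefore uniform. Hence $Z$ is improper with probability at most $2^m2^{-2m}$.

Consider a deterministic tree that reads at most $Q/4$ words, including those of its output key. Call a key *covered* once all its words have been read. For $1\le s\le T$, let $\mathcal B_s$ be the event that some key among $k_s,\dots,k_T$ is covered and the first such key is not $k_s$.

Let $Z^{(s)}$ be drawn by imposing (1) only for $\tau<s$. Given the keys, any set of words that covers none of $k_s,\dots,k_T$ has the same law under $Z$ and $Z^{(s)}$. Thus $\mathcal B_s$ has the same probability in both experiments.

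In the second experiment, condition on $k_0,\dots,k_s$ and on the tables. This fixes the words that are read. For $\tau>s$, the $p$ addresses of $k_\tau$ remain independent, and each is uniform on at least $Q/2$ values. So $k_\tau$ is covered with probability at most $2^{-p}=Q^{-3}$. It follows that $\Pr[\bigcup_s\mathcal B_s]\le1/Q$.

If no $\mathcal B_s$ occurs and $k_T$ is covered, then all of $k_1,\dots,k_T$ are covered. That takes $pT>Q/4$ words, which is impossible. The tree therefore outputs $k_T$ with probability at most $1/Q$. Declare every output correct on improper inputs. The resulting search problem has randomized query complexity at least $Q/4-p$, even with error $0.6$.

We now apply [11, Thm. 1.2] to the inner product, whose discrepancy is at most $2^{-\bar b/2}$. It states that there is a constant $c_0$ with the following property. Let a search problem on $\nu$ bits have randomized query complexity $q'$ with error $e+2^{-\bar b/16}$, where $\bar b\ge c_0\log\nu$. Then its composition with the $\bar b$-bit inner product has public-coin communication complexity $\Omega((q'-O(1))\bar b)$ with error $e$. Taking $e=1/2$ and $\nu=Q\cdot\mathrm{polylog}$ proves the lemma. ∎

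### B. Proof of Lemma 2

We will choose $\gamma\le1/10$ first. We then choose $\eta\le\gamma/10$ so small that $2L\eta$ times the number of tests is less than $1$.

Fix an $\eta$-gradient. Let $\theta\in[0,1]$ be the slope chosen at the output gate, $s_i\in[0,1]$ the slope chosen for $\operatorname{clip}(\pi_i)$, and $\delta'$ the slope chosen for $\delta$. Then

$$
\partial_yh=\gamma(y-y_0)+\theta L\sum_is_i\partial_y\pi_i,\qquad
\partial_th=t-\theta\delta'+\theta L\sum_is_i\partial_t\pi_i . \tag{4}
$$

Since $\beta\le Q^2/2$, we have $\theta=1$ if $\beta>\eta$, and $\theta=0$ if $\beta<-\eta$. Call $w$ *close* if $-0.2<t<T+0.2$ and $\|y-y(t)\|_\infty\le\frac14$.

*Claim 1. If $\theta>0$, then all tests are at most $0.01$ and $w$ is close.*

The inequality $\beta\ge-\eta$ gives the range of $t$ and the bound on the tests. Choose $j$ with $\varphi_j\le\frac12$, so that nothing is subtracted from its tests. By (T1), register $j$ is within $0.135$ of a key in each coordinate, and it is rounded to that key. By (T2), the key is some $k_\tau$ with $\tau\equiv j$. By (T3), $|t-\tau|<1$, so $|t-\tau|=\varphi_j\le\frac12$. Thus $y^j(t)=k_\tau$ and $v=y^{1-j}(t)$. Now (T4) bounds the other register.

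*Claim 2. At a close point, $s_i>0$ implies $\langle\partial_y\pi_i,\,y-y(t)\rangle\ge0.1$. If also $\|y-y(t)\|_\infty\le0.1$, then all tests are negative.*

If $\varphi_j\ge0.7$, at least $4Q$ is subtracted from the tests of decoder $j$. They are then at most $-1$ and have $s_i=0$.

If $\varphi_j<0.7$, the nearest integer $\tau\equiv j$ lies in $\{0,\dots,T\}$. Register $j$ is rounded to $k_\tau$, and all its rounding gates have slope zero. Therefore $v=y^{1-j}(t)$ and $\partial_yv=0$. Tests (T2) and (T3) are at most $-0.2$. Each remaining test is at most $\Delta-\frac18$, where $\Delta$ is the absolute or signed deviation of one coordinate of $y$ from $y(t)$. If $s_i>0$, then $\Delta\ge\frac18-\eta$, and the inner product in the claim equals $\Delta$. Both assertions follow.

Suppose from now on that the $\eta$-gradient has norm at most $\eta$.

*Claim 3. If $|t|\le0.1$, then $\beta\ge1$.*

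Here $y(t)=y_0$. Claims 1 and 2 and equation (4) give $\langle\partial_yh,y-y_0\rangle\ge\gamma|y-y_0|^2$, whether or not $\theta=0$. Hence $|y-y_0|\le\eta/\gamma\le0.1$. All tests are then negative, and $\beta=\delta(t)\ge1$.

If $\theta=0$, then (4) gives $|t|\le\eta$, and Claim 3 gives $\theta=1$. So $\theta>0$, and $w$ is close. Put $\Xi=\theta L\sum_is_i$. Taking the inner product of $\partial_yh$ with $y-y(t)$ yields

$$
0.1\,\Xi\le(\eta+\gamma|y-y_0|)\,|y-y(t)|=O(m\gamma).
$$

The derivatives $\partial_t\pi_i$ have a poly bound that does not depend on $\gamma$ or $\eta$. A small enough $\gamma=1/\mathrm{poly}$ therefore ensures

$$
\Xi\le0.01,\qquad|t-\theta\delta'|\le0.02 . \tag{5}
$$

Assume $t<T-0.1$. Then $\delta'\ge0$, so $t\ge-0.02$ by (5). It follows that $\delta'=Q$ and $\delta(t)\ge1$. By (5) again, $\theta<1$, so $\beta\le\eta$. Hence $L\sum_i\operatorname{clip}(\pi_i)\ge\frac12$, and some test lies in $(\eta,0.01]$. Its slope is $1$, so $\theta Q\le\theta L\le\Xi\le0.01$. Now (5) gives $|t|\le0.03$, and Claim 3 contradicts $\beta\le\eta$.

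Thus $t\ge T-0.1$. Since $T$ is even, $y^0(t)=k_T$, and closeness finishes the proof. ∎

### C. Proof of Lemma 3

Below, $P$ denotes poly bounds that may change from line to line but do not depend on the parameter $\kappa$. We take $\kappa=1/\mathrm{poly}$ sufficiently small.

The maps $x\mapsto x-\kappa\sigma_r(x)$ are increasing bijections with slopes in $[\frac12,\frac32]$. Define $C^1$ piecewise quadratic functions $F_r$ and $\hat F_r$ by

$$
F_r'=\sigma_r,\qquad\hat F_r'(x-\kappa\sigma_r(x))=\sigma_r(x).
$$

Number the layers $1,2,\dots$ backward from the output, and let $\omega_j=\kappa^{-3\,\mathrm{layer}(j)}$. Put

$$
\Psi_j=\tfrac12z_j^2+\frac1\kappa\sum_r\big[\hat F_r(\ell_r-\kappa z_j)-F_r(\ell_r)\big],
$$

$$
\tilde E(u)=\tfrac12t^2+\tfrac\gamma2|y-y_0|^2-z_q+\sum_j\omega_j\Psi_j .
$$

*Stationary points.* Define $\hat\ell_r$ by $\hat\ell_r-\kappa\sigma_r(\hat\ell_r)=\ell_r-\kappa z_j$. Let $s_r$ be the difference quotient of $\sigma_r$ between $\ell_r$ and $\hat\ell_r$, or a one-sided slope if they coincide. Then

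$$
e_j\triangleq\frac{\partial\Psi_j}{\partial z_j}=z_j-\sum_r\sigma_r(\hat\ell_r),\qquad
\frac{\partial\Psi_j}{\partial\ell_r}=\frac{\sigma_r(\hat\ell_r)-\sigma_r(\ell_r)}\kappa=-s_r\big(z_j-\sigma_r(\hat\ell_r)\big). \tag{6}
$$

Suppose $|\nabla\tilde E(u)|\le\kappa$. Every gate that uses $z_j$ has weight at most $\kappa^3\omega_j$, and its derivatives with respect to the $\ell_r$ are at most $P/\kappa$. The $z_j$-component of $\nabla\tilde E$ thus gives $|e_j|\le2\kappa^3+P\kappa^2\le\kappa$. Consequently,

$$
|z_j|\le P,\qquad|\hat\ell_r-\ell_r|\le P\kappa,\qquad\Big|z_j-\sum_r\sigma_r(\ell_r)\Big|\le P\kappa .
$$

By induction over the $O(1)$ layers, $\ell_r$ and $\hat\ell_r$ are within $P\kappa<\eta$ of the value that $\ell_r$ takes in the exact evaluation of the circuit at $w$. So the $s_r$ define an $\eta$-gradient.

By separation, in each gate all indices but at most one have $s_r=0$ and $\sigma_r(\hat\ell_r)=0$. Hence (6) reads $\partial\Psi_j/\partial\ell_r=-s_re_j$ for every $r$, that is,

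$$
\nabla\Psi_j=e_j\Big(\nabla z_j-\sum_rs_r\nabla\ell_r\Big).
$$

Given a unit vector $\dot w$, define $\dot z$ by $\dot z_j=\sum_rs_r\dot\ell_r$. The vector $(\dot w,\dot z)$ has norm at most $P$ and is orthogonal to every $\nabla\Psi_j$. Its inner product with $\nabla\tilde E$ is therefore $\langle\partial h,\dot w\rangle$. Thus $|\partial h|\le P\kappa\le\eta$, and Lemma 2 applies.

*Form of the function.* Write $\tilde E=\tilde E_1+\tilde E_2$, where $\tilde E_2$ collects the terms of the lookup gates of party 2. Party $i$ knows $\tilde E_i$. It is a quadratic polynomial plus $R\cdot$polylog terms $\pm\frac12\ell_+^2$, with $\ell$ affine and all coefficients poly-bounded. Using $\ell_+^2=\ell^2-(-\ell)_+^2$, we can write

$$
\tilde E_i=q_i-\tfrac12\sum\ell_+^2
$$

with $q_i$ quadratic.

Let $\Lambda=\mathrm{poly}$ be a public upper bound on $2(\|\nabla^2q_i\|+1)$. The Hessian of $\frac\Lambda4|u|^2-q_i$ is at least the identity. Up to a constant, this function is therefore a sum of $\dim u$ squares of affine functions with poly-bounded coefficients. Splitting each square as $\ell_+^2+(-\ell)_+^2$ shows that $\tilde E/\Lambda$ equals a function $E$ of the required form, up to a constant. Property (E2) holds for $B\ge\Lambda/\kappa$.

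The derivatives $F_r'$ and $\hat F_r'$ are bounded, so $\lim_{x\to\infty}\tilde E(xu)/x^2\ge\frac\gamma2|u|^2$. This means

$$
\sum_j(a_j^Tu)_+^2\le(1-\gamma/\Lambda)|u|^2 ,
$$

and in particular $|a_j|\le1$. Replacing each pair by $16$ copies of $(a_j/4,b_j/4)$ leaves $E$ unchanged and gives (E1). ∎

### D. Proof of Lemma 4

For one atom $d$ with code vector $x$,

$$
V(d)=\frac{\sum_j(|\mathbf s_j^Td|-1)_+^2}{2(|d|^2+2\mu)}=\tfrac12(|d|^2+2\mu)|x|^2,\qquad
\langle\nabla V(d),d\rangle=\|x\|_1+2\mu|x|^2 .
$$

If $V(d)\ge\varepsilon$, then $|\nabla V(d)|\ge|x|=\Omega(\sqrt\varepsilon)>\varepsilon$. An $\varepsilon$-stationary such $d$ must therefore lie on the unit sphere.

By symmetry, write $d=(d_0,\xi)$ with $r=|\xi|$ and $d_0=\sqrt{1-r^2}$. Since $\mathbf s_j^Td>-1$, we have $(1+2\mu)V=G(\xi)\triangleq\frac12\sum_{j\ge0}(c_j)_+^2$, where

$$
c_0=\rho^2-(1+\rho^2)(1-d_0),\qquad c_j=\rho a_j^T\xi+\rho^3b_jd_0-(1-d_0)\quad(j\ge1).
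$$

Note that $1-d_0\ge r^2/2$ and $\rho a_j^T\xi\le\rho r/4$. So $c_j<0$ for all $j\ge1$ when $r\ge0.9\rho$, and $G>0$ forces $r\le2\rho$. In this range $c_0\ge\rho^2-r^2$, and stationarity gives $|\nabla G|=O(\varepsilon)$.

For $j\ge1$, put $A_j=(\rho a_j^T\xi-r^2/2)_+$. Then

$$
A_j\le\rho\,(a_j^T\xi)_+(1-2r/\rho)_+,\qquad(c_j)_+\le A_j+\rho^3B,\qquad\xi^T\nabla c_j\le A_j .
$$

Also $\xi^T\nabla c_0\le-r^2$. Together these give

$$
-\xi^T\nabla G\ \ge\ (c_0)_+r^2-\sum_{j\ge1}(A_j+\rho^3B)A_j . \tag{7}
$$

*Case $r\ge\rho/2$.* All $A_j$ vanish, so $|\nabla G|\ge(c_0)_+\rho/2$. If $r\le0.9\rho$, then $c_0\ge0.19\rho^2$. Otherwise $c_0=\sqrt{2G}\ge\sqrt\varepsilon$. Since $\varepsilon\le\rho^5$, both bounds contradict $|\nabla G|=O(\varepsilon)$.

*Case $\rho^2B^3\le r<\rho/2$.* Put $\zeta=r/\rho$. By (E1), the right side of (7) is at least

$$
\rho^2r^2\Big[1-\zeta^2-(1-2\zeta)\big(1-\tfrac1B\big)-\tfrac1{4B}\Big]\ \ge\ \frac{3\rho^2r^2}{4B}.
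$$

Thus $|\nabla G|\ge\rho^4$, which is again a contradiction.

*Case $r<\rho^2B^3$.* Put $u=\xi/\rho^2$. Then, for $j\ge1$,

$$
c_j=\rho^3(a_j^Tu+b_j)+O(\rho^4B^6),\qquad\nabla c_j=\rho a_j+O(\rho^2B^3),
$$

while

$$
c_0=\rho^2+O(\rho^4B^6),\qquad\nabla c_0=-\rho^2u+O(\rho^4B^3).
$$

Summing gives $\nabla G(\xi)=-\rho^4\nabla E(u)+O(\rho^5B^7)$. Hence $|\nabla E(u)|=O(\rho B^7)\le1/B$.

Finally, a maximizer of $V$ is stationary and has gain at least $g\ge\rho^5$, so it falls in the last case. There $G\le\frac12\rho^4+O(\rho^6B^7)\le\frac12(1+\rho)\rho^4$. ∎

### E. Proof of Lemma 5

Call the samples (2) *cluster 1*, and the sample along $\mathbf v_k$ *cluster $k$* for $k\ge2$. Every sample $\mathbf s$ of cluster $k$ lies within $O(\rho)$ of $\mathbf v_k$ and has norm at most $1+\vartheta\rho^2$. If $x$ is its optimal code, its gain is

$$
\mathbf s^TDx-\|x\|_1-\tfrac12|Dx|^2-\mu|x|^2\ \ge0 . \tag{8}
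$$

This gives $\mu|x|^2\le\vartheta\rho^2\|x\|_1$, and so $\|x\|_1=O(K\rho^2)$.

If $x_l\ne0$, optimality gives $\operatorname{sign}(x_l)\,d_l^T(\mathbf s-Dx)\ge1$. It follows that $\operatorname{sign}(x_l)d_l$ is within $O(\sqrt K\rho)$ of $\mathbf s$, and hence of $\mathbf v_k$. The lines spanned by the $\mathbf v_k$ make angles of at least $\pi/K$. Each atom is therefore used by at most one cluster. Let $K_k$ be the number of atoms used by cluster $k$, so that $\sum_kK_k\le K$.

The signed atoms used by one sample have inner products $1-O(\sqrt K\rho)$. In particular, the cross terms of $|Dx|^2$ in (8) are nonnegative. Dropping them and applying Lemma 4 bounds the gain of cluster 1 by $K_1(1+\rho)g$. For $k\ge2$ and $K_k\ge1$, the gain (8) is at most

$$
\vartheta\rho^2\|x\|_1-\Big(\tfrac12-O(\sqrt K\rho)+\frac\mu{K_k}\Big)\|x\|_1^2\ \le\ \big(f(K_k)+O(\sqrt K\rho)\big)\,g,
$$

where $f(a)=\vartheta^2(1+2\mu)a/(a+2\mu)$.

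The function $f$ is concave, with $f(0)=0$, $f(1)=1+\frac1{2\mu}$ and $f(2)-f(1)=1-\frac1{2+2\mu}$. Over the nonnegative integers, $f(a)-a$ is therefore maximized at $a=1$, with a gap of at least $1/(2+2\mu)$. We now have

$$
\frac{V(D)}g\le\sum_kK_k+\sum_{k\ge2}\big(f(K_k)-K_k\big)+O(K^{3/2}\rho),\qquad
\frac{V(D^0)}g\ge K+(K-1)\big(f(1)-1\big).
$$

Since $\varepsilon/g=O(\rho)$, the inequality $V(D)\ge V(D^0)-\varepsilon$ forces $K_k=1$ for all $k$. It also forces the gain of cluster 1 to be at least $g/2\ge\varepsilon$.

Cluster 1 thus uses a single atom $d$, which no other cluster uses. Its codes are optimal for the one-atom problem with data (2). The corresponding column of $\nabla V(D)$ is the gradient of that problem. The normal cone of $\mathcal D$ is a product over columns, so $d$ is $\varepsilon$-stationary for that problem. Finally, $d$ is near $\pm\mathbf v_1$ and every other atom is near some $\pm\mathbf v_k$ with $k\ge2$. This identifies $d$ as stated. ∎

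### F. Proof of Theorem 1

*Upper bound.* For fixed $D\in\mathcal D$, strong convexity makes $X(D)$ Lipschitz in $S$ with constant $\sqrt K/(2\mu)$. On bounded data, $V(D)$ and $\nabla V(D)$ are therefore Lipschitz in $S$ with constant $N^{O(1)}$. Round all entries to precision $\varepsilon/N^{O(1)}$, and route them along shortest paths to a node attaining $W(\mathcal G)$. That node outputs a global maximizer of the gain for the rounded data. This is an $\varepsilon$-solution for the true data.

*Two distant groups of agents.* We use Bourgain's embedding in the form given in [18]: for every metric on $I$ points, there is a random nonempty subset $\mathcal A$ such that

$$
\mathbb E\,|\operatorname{dist}(i,\mathcal A)-\operatorname{dist}(j,\mathcal A)|\ge\operatorname{dist}(i,j)/O(\log I)\qquad\text{for all }i,j .
$$

Write $W=W(\mathcal G)$. Since $\sum_{i,j}\operatorname{dist}(i,j)\ge IW$, some integer-valued $1$-Lipschitz function $f$ on $\mathcal G$ has $\sum_{i,j}|f_i-f_j|\ge IW/O(\log I)$. Shift $f$ so that $0$ is a median, and change its sign if necessary. Then $\sum_i(f_i)_+\ge W/O(\log I)$.

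Because $\sum_{l\le I}1/l=O(\log I)$, there is an index $I'$ for which the $I'$-th largest value $H$ of $f$ satisfies

$$
I'H\ge W/O(\log^2I).
$$

Choose $I'$ agents with $f\ge H$ and $I'$ agents with $f\le0$, which is possible because $0$ is a median. The edges between levels $l-1$ and $l$, for $l=1,\dots,H$, form $H$ disjoint cuts that separate the two groups.

*Reduction.* Fix a large absolute constant $c_1$. Let $C$ and $R$ be the largest powers of two not exceeding $M/\log^{c_1}N$ and $nI'/\log^{c_1}N$, respectively. Then

$$
C\le R,\qquad \frac{MnI'}{4\log^{2c_1}N}\le Q\le N^2 .
$$

The construction fits in dimension $M$ and uses at most $nI'$ samples per party, including the $K-1$ extra ones. Take $B=N^{O(1)}$ with $B\ge\max(B_0,N)$. For large $c$ we have $\varepsilon\le\rho^5\le g/2$, so the promise in part 3 holds. Distribute each party's samples within one group, and fill all remaining columns of $S$ with zeros. Zero columns do not affect $V$.

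Take a network protocol of cost $\mathcal C$, as in part 2 or part 3. The two parties publicly choose one of the $H$ cuts at random and simulate its two sides. They abort if more than $6\mathcal C/H$ bits cross it. By Markov's inequality this happens with probability at most $1/6$.

With probability at least $1/2$, one party therefore obtains a valid output $D$. By Lemmas 4 and 5 and property (E2), that party recovers $k_T$: it selects the column of Lemma 5, fixes its sign, divides by $\rho^2$ and rounds the block $y^0$. It announces $k_T$ using $m=O(\log^2Q)$ bits. Lemma 1 now gives

$$
\mathcal C=\Omega(HQ)\ge MnW/\log^cN . \qquad ∎
$$

### G. Proof of Corollary 1

By Lemma 1 and the minimax principle, there is a distribution on proper inputs under which success probability $1/2$ requires $\Omega(Q)$ bits. Each party's samples determine its input, because the entries $A_{rc}$ can be read from the directions $a_j$ of its lookup terms. Information about the samples therefore equals information about the inputs.

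By the compression theorem of [19], an $r$-round protocol with internal information cost $\mathcal I$ can be simulated, with additional error $1/10$ under the input distribution, using $O(\mathcal I+r\log2r)$ bits. The simulation recovers $k_T$ with probability above $1/2$. Hence $\mathcal I+r\log2r=\Omega(Q)$, and $Q\ge Mn/(4\log^{2c_1}N)$ gives the claim. ∎

## V. Conclusions

At inverse-polynomial accuracy, the worst-case communication needed to reach a useful stationary point of distributed DL equals the cost of centralizing the data, up to polylogarithmic factors and on every connected network. Any guarantee of a larger saving must rely on lower accuracy or on assumptions about the data. The exponent $c$ has not been optimized, and the exact trade-off at moderate accuracy is not determined here. For $K>1$, we also leave open whether the comparison with the initial dictionary can be replaced by the weaker requirement $V(D)\ge\varepsilon$.
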